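\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\dom}{\mathop{\mathrm{dom}}}
\begin{document}

\title{The Conservative Minimum Cost Homomorphism Problem on Planar Instances of Degree Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
Let $R$ be a finite set of functions from a finite domain to the natural numbers, and let $\Gamma$ be a finite set of relations that includes all unary ones. In the problem $MinHom_R(\Gamma)$ one looks for an assignment that satisfies given constraints from $\Gamma$ and minimizes a weighted sum of functions from $R$ applied to single variables. Takhanov showed that this problem is polynomial-time solvable or NP-hard if $R$ distinguishes every two domain elements, and Uppman removed the assumption on $R$.

We prove that, for every $R$, the problem is either polynomial-time solvable or NP-hard already on planar instances in which each variable occurs at most three times in non-unary constraints and each unary relation has at most three elements. The same holds, with four occurrences, for every finite valued constraint language that contains these unary relations. The two cases can be told apart in polynomial time. Unless P${}={}$NP, none of the three numerical bounds can be lowered.
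\end{abstract}

\section{Introduction}

A constraint satisfaction problem ($CSP$) can be made easier by limiting the kinds of constraints, or by limiting the way in which they are connected. Dichotomy theorems describe the effect of the first restriction, but their hardness proofs usually give little control over the shape of the instances. The shape can matter. Not-all-equal 3-SAT, Max-Cut and 4-colouring are easy on planar instances, and 3-colouring is easy on graphs of maximum degree three. We show that nothing of this kind happens for conservative minimum cost homomorphism problems, even when both restrictions are imposed together. We work in the wider setting of valued constraint satisfaction ($VCSP$).

\begin{definition}
Let $A$ be a finite set. A {\em valued language} $\Lambda$ is a finite set of {\em cost functions} $\phi:A^n\to\mathbb Q_{\ge0}\cup\{\infty\}$. The problem $VCSP(\Lambda)$ is the following.

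\noindent{\bf Instance:} A set $V$ of variables and a family of constraints $(\mathbf v,\phi,w)$, where $\phi\in\Lambda$, $\mathbf v$ is a tuple of variables of matching length, and $w\in\mathbb Q_{\ge0}$.

\noindent{\bf Solution:} An assignment $f:V\to A$.

\noindent{\bf Measure:} The sum of $w\cdot\phi(f(\mathbf v))$ over all constraints, to be minimized. Here $0\cdot\infty=\infty$, and $f$ is {\em feasible} if its measure is finite.
\end{definition}

A relation is identified with the cost function that is $0$ on it and $\infty$ elsewhere. Non-empty unary relations are called {\em lists}. A language is {\em conservative} if it contains all lists, and {\em $k$-conservative} if it contains all lists of size at most $k$. For a set $\Gamma$ of relations and a finite set $R$ of functions $A\to\mathbb N$, the problem $MinHom_R(\Gamma)$ of \cite{ext} is $VCSP(\Gamma\cup R)$, up to scaling the weights to integers. Its special cases include $CSP(\Gamma)$, the minimum cost homomorphism problem and the maximum solution problem.

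\begin{definition}
The {\em incidence graph} of an instance joins each constraint to each of its arguments. A {\em plane instance} is an instance with a crossing-free drawing of this multigraph in which the edges at every constraint appear clockwise in the order of the arguments. The {\em degree} of a variable is the number of its occurrences in non-unary constraints. The degree of an instance is the largest degree of a variable.
\end{definition}

This notion of planarity comes from \cite{dk,fz}. Prescribing the order of the edges only makes a hardness result stronger.

On unrestricted instances the complexity is known. Bulatov \cite{bul} classified conservative $CSP$, and Takhanov \cite{tak} the case in which all unary costs are available. The main theorem of \cite{ext} is a dichotomy for conservative $MinHom_R$ when the undirected preference graph $UG(R)$ is complete, that is, when every two elements are distinguished by a function from $R$. Uppman \cite{upp} extended it to all $R$. Kolmogorov and \v Zivn\'y \cite{kz} classified valued languages with all unary costs, and a dichotomy for all valued languages follows from \cite{bul17,kkr,ko,zhuk}.

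Less is known about restricted instances. Dvo\v r\'ak and Kupec \cite{dk} studied planar Boolean $CSP$. The closest work to ours is that of Fulla and \v Zivn\'y \cite{fz}. They showed that planarity gives no new tractable cases for Boolean languages that are not self-complementary, nor for languages with all $\{0,1\}$-valued unary cost functions. The latter hypothesis is much stronger than having all lists. It covers neither conservative $CSP$ nor the maximum solution problem, and it makes Horn clauses and linear equations hard. Three occurrences are known to suffice for Boolean $CSP$ with constants \cite{df} and for list homomorphisms of undirected graphs \cite{fhh}.

We prove that $MinHom_R(\Gamma)$, for every $R$ and every finite 3-conservative $\Gamma$, is either polynomial-time solvable or NP-hard on plane instances of degree at most three. To our knowledge, this is new even for $R=\emptyset$. For arbitrary 3-conservative valued languages we prove the same with degree four. This extends the planar dichotomy of \cite{fz} from all unary costs to lists, and it adds a degree bound. The Galois connection between relations and operations used in \cite{ext} respects neither planarity nor degrees. We therefore construct the required operations directly from the absence of one restricted gadget.

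Section 2 collects notation and the algorithms that we use. The main theorem is formulated in Section 3. Its tractable case is treated in Section 4 and its hard case in Sections 5--7. Section 8 shows that the bounds are optimal, and Section 9 lists open questions.

\section{Operations and known tractable languages}

For a cost function $\phi$, let $\dom\phi$ be the set of tuples of finite cost. We assume that it is non-empty. A {\em pair} is a two-element subset of $A$. A {\em move} is an ordered pair $(a,b)$ with $a\ne b$.

For tuples $s,t\in A^n$ put $[s,t]=\prod_i\{s_i,t_i\}$, and call $(s_i,t_i)$ the $i$-th {\em column} of $s,t$. We define $[r,s,t]$ and the columns of three tuples in the same way. The {\em exchange of $s,t$ on} a set $I$ of coordinates swaps $s_i$ and $t_i$ for all $i\in I$.

\begin{definition}
An operation $f:A^k\to A$ is a {\em polymorphism} of $\Lambda$ if, applied coordinatewise, it preserves $\dom\phi$ for all $\phi\in\Lambda$. It is {\em conservative} if it always returns one of its arguments. A map $A^k\to A^k$ is a {\em multimorphism} of $\Lambda$ if, for every $\phi\in\Lambda$, applying it to the columns of $k$ tuples from $\dom\phi$ does not increase the sum of their costs.
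\end{definition}

\begin{definition}
$\Lambda$ satisfies the {\em local condition} if for every pair $B$ it has a conservative polymorphism whose restriction to $B$ is a semilattice, majority or minority operation.
\end{definition}

\begin{theorem}[Bulatov \cite{bul}]\label{bulatov}
If $\Lambda$ satisfies the local condition, then feasibility of instances over $\Lambda$ with arbitrary additional lists is decidable in polynomial time.
\end{theorem}

\begin{theorem}[Carbonnel \cite{carb}]\label{carbonnel}
The local condition is decidable in polynomial time when $A$ and the tuples of all relations $\dom\phi$ are given as input.
\end{theorem}

\begin{theorem}[Kolmogorov and \v Zivn\'y \cite{kz}]\label{kzthm}
Let $N$ be a set of pairs. Suppose that $\Lambda$ has multimorphisms $\tau:A^2\to A^2$ and $\pi:A^3\to A^3$, each of which returns a permutation of its arguments, such that
\begin{itemize}
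\item $\tau(a,b)=\tau(b,a)$ whenever $\{a,b\}\notin N$;
\item $\pi(a,b,b)=\pi(b,a,b)=\pi(b,b,a)=(b,b,a)$ whenever $\{a,b\}\in N$.
\end{itemize}
Then $VCSP(\Lambda)$ is polynomial-time solvable.
\end{theorem}

These languages are also solved by a fixed level of the Sherali--Adams hierarchy \cite{tz}, so weights written in binary cause no difficulty.

\section{Balanced pairs and the exchange condition}

Fix a valued language $\Lambda$. We define two graphs and a set of triples. All three are computed by inspecting one cost function at a time.

\begin{definition}
The digraph $D$ has the moves as vertices. Let $\phi\in\Lambda$ and $s,t\in\dom\phi$. If $i\ne j$ are non-constant columns, and every $u\in\dom\phi\cap[s,t]$ with $u_i=t_i$ has $u_j=t_j$, then $D$ has an arc $(s_i,t_i)\to(s_j,t_j)$.

A move is {\em uphill} if it equals $(s_i,t_i)$ for some $\phi\in\Lambda$, $s,t\in\dom\phi$ and $i$ with
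\[
\min\{\phi(u)\mid u\in[s,t],\,u_i=t_i\}>\min\{\phi(u)\mid u\in[s,t],\,u_i=s_i\}.
\]
A move is {\em costly} if a walk in $D$, possibly of length zero, leads from it to an uphill move. A subset of $A$ is {\em balanced} if all moves within it are costly. Two or three tuples are {\em balanced} if the entries of each column form a balanced set.
\end{definition}

The digraph $D$ is an analogue of the pair digraph used for list homomorphisms of digraphs \cite{hr}. For $\Lambda=\Gamma\cup R$, the uphill moves are the reversed arcs of the preference graph of \cite{ext}. Balanced pairs will play the role of the MinHom-pairs of that paper. The next two definitions adapt constructions of \cite{kz}.

\begin{definition}\label{defT}
The vertices of the graph $T$ are the moves within balanced pairs. Let $\phi\in\Lambda$, let $s,t\in\dom\phi$ be balanced, and let $i\ne j$ be non-constant columns. Put
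\[
\psi(x,y)=\min\{\phi(u)\mid u\in[s,t],\,u_i=x,\,u_j=y\}.
\]
We join $(s_i,t_i)$ and $(s_j,t_j)$, and call $(\phi,s,t,i,j)$ a {\em witness} of this edge, if
\[
\psi(s_i,s_j)+\psi(t_i,t_j)<\psi(s_i,t_j)+\psi(t_i,s_j).
\]
The edge is {\em soft} if all four values are finite for some witness. Let $\overline M$ be the set of balanced pairs whose two moves lie in the same component of $T$, and let $M$ be the set of the other balanced pairs.
\end{definition}

\begin{definition}\label{defS}
Let $S$ be the smallest subset of $A^3$ with the following properties.
\begin{itemize}
\item[(1)] If $\{a,b\}\in\overline M$, then $(a,b,b)\in S$.
\item[(2)] Let $\phi\in\Lambda$, let $r,s,t\in\dom\phi$ be balanced, and let $(r_k,s_k,t_k)\in S$. If $u_k=r_k\Leftrightarrow u_j=r_j$ holds for all $u\in\dom\phi\cap[r,s,t]$, then $(r_j,s_j,t_j)\in S$.
\end{itemize}
$\Lambda$ satisfies the {\em exchange condition} if, for all $\phi\in\Lambda$ and all balanced $r,s,t\in\dom\phi$, the exchange of $r,t$ on $\{k\mid(r_k,s_k,t_k)\in S\}$ does not increase $\phi(r)+\phi(t)$.
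\end{definition}

We can now state the main result.

\begin{theorem}\label{main}
Let $\Lambda$ be a 3-conservative valued language.
\begin{itemize}
\item[(1)] If $\Lambda$ satisfies the local and exchange conditions, then $VCSP(\Lambda)$ is polynomial-time solvable.
\item[(2)] Otherwise, $VCSP(\Lambda)$ is NP-hard on plane instances of degree at most four. If all non-unary members of $\Lambda$ are relations, it is NP-hard on plane instances of degree at most three.
\item[(3)] Which case holds is decidable in polynomial time, given $A$ and the tables of finite values of the members of $\Lambda$.
\end{itemize}
\end{theorem}

Adding or removing lists affects neither condition. As in \cite{ext}, call a possibly infinite set $\Gamma$ of relations {\em $R$-tractable} if $MinHom_R(\Gamma')$ is polynomial-time solvable for every finite $\Gamma'\subseteq\Gamma$. Applying Theorem~\ref{main} to the languages $\Gamma'\cup R$ gives the following strengthening of the dichotomies of \cite{ext,upp}.

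\begin{corollary}
Let $\Gamma$ be a conservative set of relations and $R$ any finite set of functions $A\to\mathbb N$. Either $\Gamma$ is $R$-tractable, or there is a finite $\Gamma'\subseteq\Gamma$, with no lists of size above three, such that $MinHom_R(\Gamma')$ is NP-hard on plane instances of degree at most three.
\end{corollary}

A minor-closed class that omits a planar graph has bounded treewidth \cite{rs}, so dynamic programming applies to it. This settles all minor-closed restrictions.

\begin{corollary}
Let $\Lambda$ be a 3-conservative valued language and $\mathcal G$ a minor-closed class of graphs. On instances whose incidence graph, with parallel edges merged, lies in $\mathcal G$, the problem $VCSP(\Lambda)$ is polynomial-time solvable if $\Lambda$ satisfies both conditions or $\mathcal G$ omits a planar graph. Otherwise it is NP-hard.
\end{corollary}

\section{A multi-sorted reduction and the tractable case}

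A set $X$ of moves is {\em closed} if no arc of $D$ leaves it. Put $f_X(x,y)=y$ if $(x,y)\in X$, and $f_X(x,y)=x$ otherwise.

\begin{lemma}\label{closed}
If $X$ is closed, then $f_X$ is a polymorphism of $\Lambda$.
\end{lemma}

\begin{proof}
Let $\rho=\dom\phi$. Suppose that $s,t\in\rho$ satisfy $f_X(s,t)\notin\rho$ and have as few non-constant columns as possible. Write the members of $[s,t]$ as Boolean vectors $(y,z)$, where $y$ covers the columns in $X$ and $z$ the other non-constant columns, with $s=(\mathbf0,\mathbf0)$ and $t=(\mathbf1,\mathbf1)$. Then $(\mathbf1,\mathbf0)\notin\rho$, and both parts are non-empty.

Suppose that $(y,z)\in\rho\setminus\{t\}$ and $y\ne\mathbf0$. Minimality applied to $s$ and $(y,z)$ gives $(y,\mathbf0)\in\rho$. Applied to $(y,\mathbf0)$ and $t$, it gives $(\mathbf1,\mathbf0)\in\rho$, which is false. So $t$ is the only member of $\rho\cap[s,t]$ with $y\ne\mathbf0$. This yields an arc leaving $X$, a contradiction. \qed
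\end{proof}

\begin{lemma}\label{dominate}
Let $X$ be the set of moves that are not costly. Then $\phi(f_X(s,t))\le\phi(s)$ for all $\phi\in\Lambda$ and $s,t\in\dom\phi$.
\end{lemma}

\begin{proof}
The set $X$ is closed, so $u=f_X(s,t)$ lies in $\dom\phi$. No column of $s,u$ is uphill. Hence, if $s_i\ne u_i$, there is $s'\in[s,u]$ with $s'_i=u_i$ and $\phi(s')\le\phi(s)$. The tuples $s',u$ again have no uphill column, and they differ in fewer coordinates. Repeating the step, we reach $u$. \qed
\end{proof}

The next lemma is a variant of \cite[Lemma 12]{fz}.

\begin{lemma}\label{exchange}
Let $\phi\in\Lambda$ and let $s,t\in\dom\phi$ be balanced. Suppose that their exchange on $I$ increases $\phi(s)+\phi(t)$. Then, for some $i\in I$ and $j\notin I$, the graph $T$ has an edge between $(s_i,t_i)$ and $(s_j,t_j)$ with a witness $(\phi,\tilde s,\tilde t,i,j)$ such that $\tilde s,\tilde t\in[s,t]$.
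\end{lemma}

\begin{proof}
Consider tuples $\tilde s,\tilde t\in\dom\phi\cap[s,t]$ each of whose columns is constant or equal to the corresponding column of $s,t$. Among those whose cost is increased by the exchange on $I$, choose two with the fewest non-constant columns. Write the members of $[\tilde s,\tilde t]$ as Boolean vectors $(y,z)$, where $y$ and $z$ cover the non-constant columns inside and outside $I$, with $\tilde s=(\mathbf0,\mathbf0)$ and $\tilde t=(\mathbf1,\mathbf1)$. Both parts are non-empty.

Suppose that $(y,z)\in\dom\phi$ and $y\ne\mathbf0,\mathbf1$. Minimality applied to $(\mathbf0,\mathbf0)$ and $(y,z)$ shows that $\phi(y,\mathbf0)$ is finite. Two further applications give, in turn,
\begin{align*}
\phi(\mathbf1,\mathbf0)+\phi(y,\mathbf1)&\le\phi(y,\mathbf0)+\phi(\mathbf1,\mathbf1),\\
\phi(y,\mathbf0)+\phi(\mathbf0,\mathbf1)&\le\phi(\mathbf0,\mathbf0)+\phi(y,\mathbf1).
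\end{align*}
All terms are finite, and the sum of the inequalities contradicts the choice of $\tilde s,\tilde t$. The same argument applies to $z$. So all tuples of finite cost in $[\tilde s,\tilde t]$ have $y,z\in\{\mathbf0,\mathbf1\}$. Any coordinate $i$ of $y$ and any coordinate $j$ of $z$ now give a witness. \qed
\end{proof}

\begin{theorem}\label{tractable}
If $\Lambda$ satisfies the local and exchange conditions, then $VCSP(\Lambda)$ is polynomial-time solvable.
\end{theorem}

\begin{proof}
Following \cite{ext,upp}, we delete dominated values and then pass to a multi-sorted problem. By Theorem~\ref{bulatov} we may assume that the instance is feasible. Give each variable $v$ a list $L_v$, initially $A$. Using the same theorem, remove from the lists all values that occur in no feasible assignment respecting them.

Suppose that $a,b\in L_v$ and that the move $(a,b)$ is not costly. Let $s$ be an optimal assignment with $s(v)=a$, and let $t$ be a feasible one with $t(v)=b$, both respecting the lists. The assignment $f_X(s,t)$ of Lemma~\ref{dominate} is optimal, respects the lists, and gives $v$ the value $b$. So $a$ can be deleted from $L_v$ without changing the optimum. We alternate the two kinds of deletion until all lists are balanced.

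Let $A^*$ be the disjoint union of all balanced subsets of $A$, which we call sorts. Form a language over $A^*$ from the sorts themselves and the restrictions of all $\phi\in\Lambda$ to products of sorts, extended by $\infty$. This language depends only on $\Lambda$, and our instance is an instance over it. We verify the hypothesis of Theorem~\ref{kzthm}, taking for $N$ the copies of pairs from $\overline M$ that lie within a sort.

Reversing all moves is an automorphism of $T$, and it fixes no component that contains a move of a pair from $M$. From every two components that it interchanges choose one, and let $O$ be the union of the chosen components. Within a sort, put $\tau(x,y)=(y,x)$ if $(x,y)\in O$, and $\tau(x,y)=(x,y)$ otherwise. Then $\tau(a,b)=\tau(b,a)$ for $\{a,b\}\in M$. No edge leaves $O$, so by Lemma~\ref{exchange} the map $\tau$ does not increase the cost of balanced tuples.

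Within a sort, let $\pi_1$ send $(x,y,z)$ to $(z,y,x)$ if $(x,y,z)\in S$, and let $\pi_2$ send it to $(x,z,y)$ if $(y,x,z)\in S$. Each map fixes all other triples. By the exchange condition, neither increases the cost of balanced tuples, and so neither does $\pi=\pi_2\circ\pi_1$. By induction on Definition~\ref{defS}, every $(a,b,c)\in S$ has $a\notin\{b,c\}$. Hence $\pi$ sends $(a,b,b)$, $(b,a,b)$ and $(b,b,a)$ to $(b,b,a)$ whenever $\{a,b\}\in\overline M$.

On arguments that are not all of one sort, let $\tau$ arrange them according to a fixed order of the sorts, and let $\pi$ be the identity. Such columns do not occur in tuples of finite cost. Theorem~\ref{kzthm} now applies. \qed
\end{proof}

\section{Plane gadgets of small degree}

In Sections 5--7 the language $\Lambda$ is 3-conservative. For each move $(a,b)$ within a balanced pair, let $\nu_{ab}$ be the unary function equal to $0$ at $a$, to $1$ at $b$, and to $\infty$ elsewhere. Let $\Lambda^+$ be $\Lambda$ together with these functions. With suitable weights they give every rational function on a balanced pair, up to an additive constant. They will be eliminated in Section 7.

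\begin{definition}
A {\em gadget} is a feasible plane instance over $\Lambda^+$, drawn in a disc, with distinct variables $x_1,\dots,x_n$ placed clockwise on the boundary. These variables are its {\em terminals}. The gadget {\em defines} the relation formed by the values of the terminals in its optimal assignments.

A gadget is {\em thin} if its terminals have degree at most one and its other variables have degree at most three. Let $\Delta_0$ be the set of relations defined by thin gadgets.
\end{definition}

\begin{definition}
A pair $\{a,b\}$ is {\em copyable} if some $\sigma\in\Delta_0$ satisfies
\[
\{(a,a),(b,b)\}\subseteq\sigma\subsetneq\{a,b\}^2.
\]
The set $\Delta\supseteq\Delta_0$ is defined like $\Delta_0$, except that the degree bounds are waived for variables that carry a copyable pair as a list. An {\em obstruction} is a relation $\{(b,a,a),(a,b,a),(a,a,b)\}\in\Delta$ with $\{a,b\}$ copyable.
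\end{definition}

\begin{lemma}\label{closure}
Both $\Delta_0$ and $\Delta$ contain $\dom\phi$ for every $\phi\in\Lambda$. Both are closed under the following constructions, provided that the result is non-empty:
\begin{itemize}
\item[(a)] restricting a coordinate to at most three elements, projecting onto some of the coordinates, and reversing a binary relation;
\item[(b)] composing a relation, at one coordinate, with a binary relation;
\item[(c)] forming the star $\{(y_1,y_2,y_3)\mid\exists x\,\forall i\ (x,y_i)\in\sigma_i\}$ of three binary relations;
\item[(d)] keeping the tuples that minimize a sum of rational unary functions of the coordinates, if every coordinate ranges over a balanced pair.
\end{itemize}
With the same proviso, $\Delta$ is also closed under
\begin{itemize}
\item[(e)] imposing a binary relation on two coordinates of a binary or ternary relation, if these coordinates range over copyable pairs.
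\end{itemize}
\end{lemma}

\begin{proof}
One constraint of weight zero defines $\dom\phi$. Projection moves terminals into the interior of the disc, and reversal rotates the disc. For (d), add the unary functions to the terminals with a sufficiently small common factor.

The other constructions attach a list or identify terminals of several gadgets. As the result is non-empty, some assignment is optimal on all pieces at once. The optimal assignments of the whole are then exactly the assignments of this kind. In (b) and (c) the discs are joined at one point, and the shared variable becomes a non-terminal. It has degree at most three or carries a copyable list. In (e) the two terminals are consecutive on the boundary, so the second disc can be laid along the arc between them. We give these terminals their copyable pairs as lists. \qed
\end{proof}

We use this lemma without further reference. To {\em pin} a coordinate means to restrict it to one value and project it away. We often name the elements of a pair $0,1$, separately for each pair.

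A {\em corner} is a three-element subset of a product of two pairs. A {\em claw} is a subset of a product of three pairs that, under some naming, contains $100,010,001$ but not $000$.

\begin{lemma}\label{walk}
\begin{itemize}
\item[(a)] If $D$ has a walk of positive length from $(a,b)$ to $(c,d)$, then some subset of $\{a,b\}\times\{c,d\}$ that contains $(a,c),(b,d)$ but not $(b,c)$ is defined by a thin gadget over $\Lambda$ with zero weights.
\item[(b)] If $T$ has a walk of positive length from $(a,b)$ to $(c,d)$, then $\{(a,c),(b,d)\}\in\Delta_0$. If the two moves are joined by a soft edge, then $\Delta_0$ also contains a corner in $\{a,b\}\times\{c,d\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For one arc of $D$, project $\dom\phi\cap[s,t]$ onto the coordinates $i,j$. For a longer walk, compose these relations.

For an edge of $T$, take a witness and name the values so that $\psi_{00}+\psi_{11}<\psi_{01}+\psi_{10}$. There are rationals $\alpha>\psi_{00}-\psi_{10}$ and $\beta>\psi_{00}-\psi_{01}$ with $\alpha+\beta=\psi_{00}-\psi_{11}$. The minimizers of $\psi(x,y)+\alpha x+\beta y$ are $00$ and $11$. This function is realized by one constraint $\phi$ together with unary constraints, so the gadget is thin. Longer walks are handled by composition. For a soft edge, take instead $\alpha=\psi_{00}-\psi_{10}$ and $\beta=\psi_{10}-\psi_{11}$. The minimizers are then $00,10,11$. \qed
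\end{proof}

\section{Structure of languages without an obstruction}

Throughout this section we assume that $\Lambda$ has no obstruction. We derive first the local condition and then the exchange condition.

Call a pair a {\em flip pair} if its two moves lie in the same strong component of $D$. A {\em flip set} is a set all of whose pairs are flip pairs. By Lemma~\ref{walk}(a), a closed walk through $(a,b)$ shows that a flip pair $\{a,b\}$ is copyable. The walks from $(a,b)$ to $(b,a)$ and back give two relations whose intersection is the disequality on $\{a,b\}$. So within $\Delta$ we may negate any coordinate that ranges over a flip pair.

Two flip pairs are {\em linked} if the graph of a bijection between them, and hence of both bijections, lies in $\Delta$. This is an equivalence relation. We shall use the following test.
\begin{quote}
If $\{a,b\}$ and $\{c,d\}$ are flip pairs, and some relation in $\Delta$ contains $(a,c),(b,d)$ but not $(b,c)$, then the pairs are linked.
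\end{quote}
To see this, restrict the relation to the two pairs and intersect it with its image under negation of both coordinates. In particular, if a corner or a claw on flip pairs lies in $\Delta$, then all its pairs are linked; for a claw, pin one coordinate to $0$. By composition, such a relation can be transferred to any one of its pairs.

Call a flip pair $B$ {\em affine} if $\Delta$ contains a claw in $B^3$. A pair linked with an affine pair is affine.

\begin{lemma}\label{boolean}
Let $B$ be a flip pair.
\begin{itemize}
\item[(a)] If $B$ is not affine, then the majority operation preserves all relations over $B$ in $\Delta$.
\item[(b)] If $B$ is affine, then $\Delta$ contains no corner between $B$ and a flip pair, and the minority operation preserves all relations over $B$ in $\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take a counterexample $\rho$ of least arity $n$, and let $u\notin\rho$ be the majority of three of its tuples. Boolean relations of arity at most two are preserved by majority, so $n\ge3$. By minimality, applied to the projections of $\rho$, changing any one coordinate of $u$ gives a member of $\rho$. Pinning all but three coordinates to their values in $u$ gives a claw.

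(b) Suppose that there is such a corner. After transfer and negations, it is $\{00,01,10\}\subseteq B^2$, and some claw in $B^3$ contains $100,010,001$ but not $000$. Imposing the corner on every two coordinates of the claw gives an obstruction.

Identify $B$ with $GF(2)$, and let $\rho\in\Delta$ be a relation over $B$ of least arity that is not an affine subspace. Its arity is at least two. Put $\rho_c=\{y\mid(c,y)\in\rho\}$. By minimality, $\rho_0$, $\rho_1$ and $\rho_0\cup\rho_1$ are non-empty affine subspaces, and $\rho_0\ne\rho_1$. If neither contains the other, each has at most half the size of the union, so they are complementary halves of it. Then $\rho$ is the graph of an affine function on the union, a contradiction.

So we may assume $\rho_0\subsetneq\rho_1$. Choose $y\in\rho_0$ and $z\in\rho_1\setminus\rho_0$ at minimum Hamming distance. Then $\rho_1\cap[y,z]=\{y,z\}$. Restrict $\rho$ to $B\times[y,z]$, and project onto the first coordinate and a coordinate where $y$ and $z$ differ. The result is a corner, a contradiction. \qed
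\end{proof}

We now extend these Boolean operations to three-element flip sets. The following notion is modelled on the construction of the ternary multimorphism in \cite{kz,fz}. Here it must also accommodate 2-clauses and ternary linear equations, which are hard in the setting of those papers.

\begin{definition}
In a three-element flip set $\{a,b,c\}$, the element $c$ is {\em separated by} a flip pair $B=\{0,1\}$ if some $\sigma\subseteq\{a,b,c\}\times B$ in $\Delta$ contains $(a,0),(b,0),(c,1)$ but not $(c,0)$.
\end{definition}

\begin{lemma}\label{separate}
Let $\{a,b,c\}$ be a three-element flip set.
\begin{itemize}
\item[(a)] If $c$ is separated by $B$, then $\{a,c\}$ and $\{b,c\}$ are linked with $B$. If $B$ is affine, the separating relation is $\{(a,0),(b,0),(c,1)\}$.
\item[(b)] If no element is separated by an affine pair, then some element is not separated at all.
\end{itemize}
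\end{lemma}

\begin{proof}
Part (a) follows from the test for linked pairs and from the absence of corners at an affine pair. If all three elements are separated, the star of the three separating relations is a claw. Its pairs are then affine, which proves (b). \qed
\end{proof}

Define $g(x,y,z)$ whenever $\{x,y,z\}$ is a flip set, as follows.
\begin{itemize}
\item $g(x,x,x)=x$.
\item On an affine pair $g$ is the minority operation. On any other flip pair it is the majority operation.
\item On three distinct elements, $g$ returns the first argument that is separated by an affine pair. If there is none, it returns the first argument that is not separated.
\end{itemize}

\begin{lemma}\label{gmm}
If $\rho\in\Delta$ and the entries of each column of $r,s,t\in\rho$ form a flip set, then $g(r,s,t)\in\rho$.
\end{lemma}

\begin{proof}
Choose a counterexample of least arity $n$ and, subject to this, with the fewest three-valued columns. We may assume $\rho\subseteq[r,s,t]$. Put $u=g(r,s,t)$. Since $g$ is conservative, $n\ge2$.

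Suppose that a three-valued column $i$ has an entry separated by an affine pair. Then $u_i$ is such an entry. By Lemma~\ref{separate}(a), its separating relation is a function that sends $u_i$ to $1$ and the other two entries to $0$. Compose $\rho$ with this function at $i$. On the new column $g$ returns $1$, whose only preimage is $u_i$. We get a counterexample with fewer three-valued columns. Therefore:
\begin{quote}
$(*)$ In a three-valued column $i$, no entry is separated by an affine pair, and $u_i$ is the first entry that is not separated.
\end{quote}

By minimality of $n$, for every $i$ there is $v_i\ne u_i$ such that replacing $u_i$ by $v_i$ turns $u$ into a member of $\rho$. Put $B_i=\{u_i,v_i\}$. Pinning all but two coordinates to their values in $u$ shows that the pairs $B_i$ are linked with one another. If no column is three-valued, we can transfer $\rho$ to $B_1$ and contradict Lemma~\ref{boolean}. So some column is three-valued.

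\smallskip
\noindent{\em Case 1: $n=2$ and only one column is three-valued.}
We may assume that it is the first, $(a_1,a_2,a_3)$, and we write $u_1=a_i$. Name the second column so that it has $1$ in position $k$ and $0$ in the other two positions.

If $B_2$ is not affine, then $u=(a_i,0)$. As $u\notin\rho$, we have $i=k$, and $a_i$ is separated, contrary to $(*)$. If $B_2$ is affine, then $u=(a_i,1)$ and $i\ne k$. Now $\rho$ contains $(a_i,0),(a_k,1)$ but not $(a_i,1)$. There is no corner at $B_2$, so $(a_k,0)\notin\rho$. Thus $a_k$ is separated by $B_2$, contrary to $(*)$.

\smallskip
\noindent{\em Case 2: $n=2$ and both columns are three-valued.}
Let them be $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$, and let $u=(a_i,b_j)$. Then $i\ne j$, and by symmetry we may assume $i<j$. Let $k$ be the third index. By $(*)$, the entry $b_i$ is separated, with some separating relation $\sigma$.

If $(a_i,b_k)\notin\rho$, then $b_i$ is the only entry related to $a_i$, and the composition of $\rho$ with $\sigma$ separates $a_i$. If $(a_i,b_k)\in\rho$, then $\rho$ contains $(a_i,b_i),(a_i,b_k),(a_j,b_j)$ but not $(a_i,b_j)$, so $b_j$ is separated by $\{a_i,a_j\}$. Both conclusions contradict $(*)$.

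\smallskip
\noindent{\em Case 3: $n\ge3$.}
Put $P=\rho\cap\prod_iB_i$. Pinning all but three coordinates of $P$ to their values in $u$ gives a claw, so all $B_i$ are affine. By Lemma~\ref{boolean}, $P$ is an affine subspace. It omits $u$ and contains all tuples at distance one from $u$. Hence it consists of the tuples of $\prod_iB_i$ at odd distance from $u$.

For $z\in\rho$ put $W(z)=\{i\mid z_i\notin B_i\}$. Choose $z$ so that $W=W(z)$ is non-empty and minimal under inclusion. Restrict each coordinate $l\notin W$ to $B_l$. Every remaining tuple lies in $P$ or agrees with $z$ on $W$. Since $n\ge3$, the projection onto distinct $k,i\in W$ is $(B_k\times B_i)\cup\{(z_k,z_i)\}$. Therefore:
\begin{quote}
$(**)$ For distinct $k,i\in W$ and any $b\in B_i$, the entry $z_k$ is separated by $\{b,z_i\}$.
\end{quote}

Suppose that there is a coordinate $j\notin W$. Fix $i\in W$. Choose $y\in P$ that differs from $z$ at $j$ and agrees with $z$ outside $W\cup\{j\}$; the parity can be adjusted at $i$. A tuple of $\rho\cap[y,z]$ with $i$-th entry $y_i$ lies in $P$, by the minimality of $W$. It agrees with $y$ outside $j$, and so it equals $y$ by parity. The projection of $\rho\cap[y,z]$ onto $i,j$ thus contains $(y_i,y_j),(z_i,z_j)$ but not $(y_i,z_j)$. Hence $\{y_i,z_i\}$ is linked with $B_j$ and is affine.

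If $|W|\ge2$, then $(**)$ now contradicts $(*)$. If $W=\{i\}$, write $B_i=\{y_i,y'_i\}$ and pin all coordinates of $\rho$ other than $i,j$ to their values in $z$. The result contains $(y'_i,z_j),(z_i,z_j),(y_i,y_j)$ but not $(y_i,z_j)$. So $y_i$ is separated by $B_j$, which again contradicts $(*)$.

It follows that $W$ contains all coordinates. Then all columns are three-valued, $\rho=P\cup\{z\}$, and exactly one of $r,s,t$ equals $z$. Every $z_k$ is separated, by $(**)$. No element of $B_k$ is separated, because the separating pair would be linked with $B_k$ and hence affine. By $(*)$, the tuple $u$ is the first of $r,s,t$ that differs from $z$. So $u\in\rho$, a contradiction. \qed
\end{proof}

\begin{theorem}\label{local}
A 3-conservative language without an obstruction satisfies the local condition.
\end{theorem}

\begin{proof}
A pair that is not a flip pair has a move $(a,b)$ from which $(b,a)$ is not reachable in $D$. Let $X$ be the set of moves reachable from $(a,b)$, including $(a,b)$ itself. By Lemma~\ref{closed}, $f_X$ is a polymorphism, and $f_X(a,b)=f_X(b,a)=b$. On every flip pair $f_X$ is a projection, since $X$ contains both its moves or neither.

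We combine these operations as in \cite{ext}. For conservative $f$ and $f'$, the operation $f'(f(x,y),f(y,x))$ is commutative on every pair on which $f$ or $f'$ is. So there is a conservative polymorphism $f$ that is a projection on each flip pair and is commutative on all other pairs. Put $x\cdot y=f(f(x,y),f(y,x))$. This is the first projection on flip pairs and a semilattice operation on all other pairs.

It remains to treat the flip pairs. As in Carbonnel's reduction \cite{carb}, we use the binary operation to remove semilattice pairs from a triple. Apply the map $(x,y,z)\mapsto(x\cdot y,\,y\cdot x,\,z)$, then the analogous maps for positions $1,3$ and $2,3$, and finally
\[
(x,y,z)\mapsto\bigl((x\cdot y)\cdot z,\ (y\cdot z)\cdot x,\ (z\cdot x)\cdot y\bigr).
\]
Call the composite $\Phi$. Its components are conservative polymorphisms, and it fixes every triple whose entries form a flip set. Any other triple has at most two values after the first three maps. If these form a pair that is not a flip pair, the last map makes the triple constant.

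Thus $g\circ\Phi$ is defined everywhere. It is a conservative polymorphism by Lemma~\ref{gmm}, and it is a majority or minority operation on each flip pair. \qed
\end{proof}

We turn to the exchange condition. Call a balanced pair {\em reversible} if the disequality on it lies in $\Delta_0$. The pairs in $\overline M$ are reversible by Lemma~\ref{walk}(b). Composing the disequality with itself shows that a reversible pair is copyable.

Suppose that a relation in $\Delta_0$ between two balanced pairs contains $00,11$ but not $10$. Minimizing $y-x$ over its tuples $(x,y)$ shows that the bijection $\{00,11\}$ lies in $\Delta_0$. In particular, if one of the two pairs is reversible, so is the other.

\begin{lemma}\label{balanced}
\begin{itemize}
\item[(a)] $\Delta_0$ contains no corner between a reversible pair and a balanced pair.
\item[(b)] Let $\rho\in\Delta_0$ have arity at least two and lie in a product of balanced sets. If every binary projection of a tuple $u$ belongs to the corresponding projection of $\rho$, then $u\in\rho$.
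\end{itemize}
\end{lemma}

\begin{proof}
(a) A corner gives a bijection between its pairs. So it can be transferred to the reversible pair $B$ and turned into $\{00,01,10\}$. The star of three copies of this relation is $B^3$. Impose the corner on every two coordinates of $B^3$, and maximize the number of ones. The result is an obstruction.

(b) Suppose $u\notin\rho$, and project onto a minimal set of coordinates on which $u$ agrees with no tuple of $\rho$. This set has at least three elements, and $u$ can be brought into the projection by a change at any one of them. Pinning and restricting gives a claw in $\Delta_0$ on balanced pairs $B_1,B_2,B_3$.

Pinning one coordinate of the claw to $0$, we obtain, as above, the bijection $\{01,10\}$ between the other two pairs. The composition of these three bijections is the disequality on $B_1$, so $B_1$ is reversible. Minimizing the number of ones in the claw leaves $\{100,010,001\}$. Transferring this relation to $B_1$ gives an obstruction. \qed
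\end{proof}

\begin{theorem}\label{exch}
A 3-conservative language without an obstruction satisfies the exchange condition.
\end{theorem}

\begin{proof}
For every $(a,b,c)\in S$ there is a reversible pair $\{0,1\}$ such that
\begin{equation}\label{indicator}
\{(a,1),(b,0),(c,0)\}\in\Delta_0.
\end{equation}
For rule (1) of Definition~\ref{defS}, the disequality on $\{a,b\}$ is such a relation. For rule (2) with $j\ne k$, compose the projection of $\dom\phi\cap[r,s,t]$ onto $j,k$ with the relation already obtained for column $k$. Recall also that $a\notin\{b,c\}$. Consequently $\{a,b\}$ and $\{a,c\}$ are reversible.

Let $r,s,t\in\dom\phi$ be balanced. Put $\rho=\dom\phi\cap[r,s,t]$ and $K=\{k\mid(r_k,s_k,t_k)\in S\}$. We may assume that $K$ and its complement are non-empty. We claim that, for $k\in K$ and $j\notin K$, the projection $\rho_{jk}$ of $\rho$ is the full product of the sets of entries of the two columns.

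Let $\sigma$ be the composition of $\rho_{jk}$ with the relation (\ref{indicator}) for column $k$. It contains $(r_j,1),(s_j,0),(t_j,0)$. If it were the graph of a function, then $u_k=r_k\Leftrightarrow u_j=r_j$ would hold on $\rho$, and $j$ would belong to $K$. So some entry of column $j$ is related to both $0$ and $1$. By Lemma~\ref{balanced}(a), every entry is. Hence $(y,r_k)\in\rho_{jk}$ for all entries $y$ of column $j$.

Now let $a\in\{s_k,t_k\}$. Some entry $y'$ satisfies $(y',a)\in\rho_{jk}$. If $(y,a)\notin\rho_{jk}$ for another entry $y$, we obtain a corner between $\{y,y'\}$ and the reversible pair $\{r_k,a\}$. This proves the claim.

By Lemma~\ref{balanced}(b), $\rho$ is therefore the product of its projections onto $K$ and onto the complement of $K$. Suppose that the exchange of $r,t$ on $K$ increases their cost. Lemma~\ref{exchange} gives an edge between $(r_k,t_k)$ and $(r_j,t_j)$, with $k\in K$ and $j\notin K$, whose witness consists of two tuples of $\rho$. The exchange of these two tuples on $K$ stays in $\rho$, so the edge is soft. Lemma~\ref{walk}(b) gives a corner at the reversible pair $\{r_k,t_k\}$, contrary to Lemma~\ref{balanced}(a). \qed
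\end{proof}

\section{Proof of Theorem \ref{main}}

Part (1) is Theorem~\ref{tractable}. For part (3), the local condition is tested by Theorem~\ref{carbonnel}. The definitions of $D$, $T$, $S$ and the exchange condition involve a bounded number of coordinates and of tuples from $\dom\phi$ at a time, and $S$ stabilizes after at most $|A|^3$ additions. So the exchange condition can also be tested in polynomial time.

For part (2), Theorems~\ref{local} and~\ref{exch} provide an obstruction on a copyable pair $B$. Positive 1-in-3-SAT is NP-complete on formulas with a planar incidence graph \cite{mr}. We reduce it, in four steps, to the question whether a plane instance has optimum at most a threshold $\theta$.

\smallskip
\noindent{\em Step 1: clauses.}
Replace each clause by a copy of a fixed gadget that shows the obstruction to be in $\Delta$. Give the variables of the formula the list $B$. The obstruction is a symmetric relation, so the order of the edges at a clause is immaterial and the instance is plane. The formula is satisfiable if and only if the optimum is at most the sum $\theta$ of the optima of the gadgets.

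\smallskip
\noindent{\em Step 2: splitting variables.}
Every variable $x$ of degree $d>3$ has a copyable pair as a list. Let $\sigma$ be a relation showing that this pair is copyable, and fix a thin gadget for it. We use the familiar cycle of implications (cf.\ \cite{df}). Replace $x$ by variables $x_1,\dots,x_d$ on a small circle. Each inherits one non-unary occurrence of $x$, in cyclic order, and $x_1$ inherits the unary constraints. Join $x_l$ to $x_{l+1}$, with indices modulo $d$, by a copy of the gadget for $\sigma$. The instance stays plane, and the new variables have degree at most three.

The relation $\sigma$ is one of $\le$, $\ge$ and $=$, so it holds around the cycle exactly when all $x_l$ take the same value in the pair. Choose $\delta>0$ such that every non-optimal assignment of the gadget exceeds its optimum by at least $\delta$. Multiply the weights in all new copies by a number greater than $|\theta|/\delta$, and add the optima of these copies to $\theta$. Costs are non-negative, so an assignment that meets the new threshold is optimal on every copy. The answer is therefore unchanged. Splitting all such variables at once, with a common $\delta$, gives a plane instance over $\Lambda^+$ of degree at most three.

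\smallskip
\noindent{\em Step 3: removing the functions $\nu_{ab}$.}
Consider a variable $x$ that carries some of these functions, and add their pairs to $x$ as lists. If the lists have at most one common element, the functions can be dropped after shifting $\theta$. Otherwise their weighted sum equals, up to a constant, $w\nu_{ab}$ for some $w\ge0$ and some balanced pair $\{a,b\}$.

Take a shortest walk in $D$ from $(a,b)$ to an uphill move $(c,d)$. Attach the gadget of Lemma~\ref{walk}(a) to $x$ and call its other terminal $z$. If the walk has length zero, let $z=x$. Let $\phi,s,t,i$ show that $(c,d)$ is uphill. Add a constraint $\phi$ with $z$ in position $i$ and new variables elsewhere, restricted by lists to $[s,t]$.

The least cost of this constraint is some $m_c$ for $z=c$ and some finite $m_d>m_c$ for $z=d$. The value $x=a$ permits $z=c$, whereas $x=b$ forces $z=d$. With weight $w/(m_d-m_c)$, the construction thus simulates $w\nu_{ab}$ up to a known constant. It preserves planarity, raises the degree of $x$ by at most one, and creates no other variable of degree above three. We obtain a plane instance over $\Lambda$ of degree at most four.

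\smallskip
\noindent{\em Step 4: languages whose non-unary members are relations.}
In this case only unary functions can make a move uphill. So Step 3 raises the degree of $x$ only if its walk has positive length. We show that $\{a,b\}$ is then copyable by means of a thin gadget over $\Lambda$ itself.

Write $a=0$ and $b=1$. The walk from $(0,1)$ gives a relation $\alpha(x,z)$ that contains $00,11$ and implies $x\le z$. Some unary function in $\Lambda$ is larger at $z=1$ than at $z=0$. The move $(1,0)$ is also costly. Its walk gives a relation $\beta(x,y)$ that contains $00,11$ and implies $y\le x$, and some unary function in $\Lambda$ is larger at $y=0$ than at $y=1$. If this second walk has length zero, $\beta$ stands for identifying the two variables. Consider the path
\[
\alpha(x,z),\quad\alpha(x'',z),\quad\beta(x'',y),\quad\beta(x',y)
\]
with terminals $x,x'$. Weight the two unary functions so that the cost is $z-y$ plus a constant.

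Feasible assignments satisfy $y\le x''\le z$. So the all-zero and all-one assignments are optimal, and every optimal assignment satisfies $x\le z=y\le x'$. The gadget is thin, also when $x''$, $y$ and $x'$ are identified. Repeating Step 2 with it splits all variables of degree four and introduces no function outside $\Lambda$. \qed

\section{Optimality of the bounds}

In this section we assume P${}\ne{}$NP. It is well known that degree three cannot be replaced by two. For the Boolean 1-in-3 relation with lists, an instance of degree at most two asks for a matching that covers prescribed vertices, with the variables as edges. This can be decided in polynomial time. The other two bounds are also optimal.

\begin{theorem}
There is a conservative Boolean valued language whose $VCSP$ is NP-hard, but is polynomial-time solvable on instances of degree at most three.
\end{theorem}

\begin{proof}
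Take the lists and the binary functions $\phi_1(x,y)=xy$ and $\phi_2(x,y)=1-x$. For a graph, minimizing $\sum_{uv}2x_ux_v+\sum_v(1-x_v)$ solves the maximum independent set problem. So the language is NP-hard.

Given an instance of degree at most three, substitute the values that are forced by lists. A remaining variable that is not the first argument of any $\phi_2$ can be set to $0$. Every other variable occurs at most twice in constraints $\phi_1$. As $\phi_2$ does not depend on its second argument, we are left with a problem on paths and cycles, which dynamic programming solves. \qed
\end{proof}

\begin{theorem}\label{two}
There is a finite 2-conservative set of relations whose $CSP$ is NP-complete, but is polynomial-time solvable on instances with a planar incidence graph.
\end{theorem}

\begin{proof}
Let $E$ be the edge set of $K_{3,3}$. Give its vertices charges $\delta_v\in GF(2)$ with sum $1$. The domain is $E\times\{0,1,\alpha,\beta,\gamma\}$. The {\em label} of $(e,x)$ is $e$. Its {\em mode} is ``linear'' if $x\in\{0,1\}$, and is $x$ otherwise.

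For a vertex $v$ with edges $e_1,e_2,e_3$, let $\rho_v$ consist of the tuples $((e_1,x_1),(e_2,x_2),(e_3,x_3))$ in which either the $x_i$ are bits with sum $\delta_v$, or $x_1=x_2=x_3\in\{\alpha,\beta,\gamma\}$. Let the binary relation $\eta$ hold unless its arguments have the same non-linear mode. The language consists of $\eta$, the six relations $\rho_v$, and all lists of size at most two.

Take nine variables indexed by $E$, with the six constraints $\rho_v$ on them. In the linear mode this is Tseitin's inconsistent system, so its solutions are just the three other modes. Copies of it joined by $\eta$ encode 3-colouring. This proves NP-completeness.

\smallskip
\noindent{\em Claim. A planar system of constraints $\rho_v$ that prescribes only one label to each variable has a solution in the linear mode.}

This is a variant of the fact that planar covers of non-planar graphs have even degree \cite{ar}. We use the theorem of van Kampen and Hanani \cite{han}: in a drawing of $K_{3,3}$ in general position, the total number of crossings between disjoint edges is odd.

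If the claim fails, some set $Y$ of the equations sums to $0=1$. Let $Y_v$ consist of its members of type $\rho_v$. Each variable occurs an even number of times in $Y$, so $|Y_u|+|Y_v|$ is even for every $uv\in E$. Since $\sum_v|Y_v|\delta_v=1$, all $|Y_v|$ are odd.

Fix a crossing-free polygonal drawing of the incidence graph, and add arcs modulo two. For $e=uv$, let $W_e$ be the sum of the edges between $Y$ and the variables labelled $e$. Its boundary is $Y_u\cup Y_v$. For each $v$ choose a new point $p_v$ and arcs in general position from $p_v$ to the members of $Y_v$. Let $Z_v$ be their sum. Then $C_e=Z_u+W_e+Z_v$ has boundary $\{p_u,p_v\}$.

Let $\kappa$ be the number of crossings of $C_e$ with $C_f$, summed modulo two over all unordered pairs of disjoint edges $e,f$. Expand this sum. The sets $W_e$ and $W_f$ do not meet. A crossing of $Z_u$ with $W_f$, where $u\notin f$, is counted twice. A crossing of $Z_u$ with $Z_w$, where $u\ne w$, is counted six times if $u,w$ are on the same side of $K_{3,3}$, and four times otherwise. Thus $\kappa=0$.

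Each $C_{uv}$ is the sum of a path from $p_u$ to $p_v$ and some closed curves. The four edges $f$ disjoint from $uv$ form a cycle. So the sum of their $C_f$ has empty boundary and crosses each of these closed curves an even number of times. We can therefore delete the closed curves, one edge at a time, without changing $\kappa$. After a small perturbation that separates overlapping adjacent edges, we have a drawing of $K_{3,3}$ with $\kappa=0$. This contradiction proves the claim.

\smallskip
Now consider a planar instance. Divide its variables into blocks, namely the connected components formed by the constraints $\rho_v$. Reject if these constraints prescribe two labels to one variable. In a solution, all variables of a block have the same mode. For each block and mode, decide whether the constraints $\rho_v$ and the lists of the block can be satisfied in that mode. This requires at most Gaussian elimination.

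If the linear mode is possible for a block, choose it, as it satisfies every constraint $\eta$ that meets the block. Otherwise, by the claim, the block carries a list, so at most two modes are possible for it. The relation $\eta$ depends only on modes. The remaining choices therefore form an instance of 2-SAT. \qed
\end{proof}

\section{Directions for further work}

The examples of Section 8 mark three places where a wider classification would need new tractable cases.

1. Which conservative problems $MinHom_R(\Gamma)$ are polynomial-time solvable on instances of degree two? The answer must include weighted matching.

2. Which of the hard 3-conservative valued languages remain hard at degree three?

3. The language of Theorem~\ref{two} contains all constants and uses ternary linear equations. Can planarity also make an NP-complete $CSP$ tractable when the language contains all constants and has only unary and binary relations?

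\end{document}
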